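# A short proof of the validity of stochastic approximation Monte Carlo for Monte Carlo integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Liang (2009) says that the dynamically weighted samples of stochastic approximation Monte Carlo (SAMC) are asymptotically distributed according to the target. We give a short, self-contained proof in the same setting: the kernels satisfy drift and minorization conditions, the gains decrease to zero, and the log-weights stay in a compact set with vanishing normalizing shifts. The proof rests on one exponential supermartingale and does not use convergence of the weights. A separate argument, which also uses Liang's summability condition on the gains, shows that the weighted estimator converges almost surely for every integrable function.

## 1. Introduction

A Metropolis–Hastings (MH) sampler can stay near one mode of a multimodal distribution for a very long time. The Wang–Landau algorithm (Wang and Landau, 2001) and SAMC (Liang et al., 2007) counter this by penalizing the regions already visited. Let $f(x)\propto\psi(x)$ be the target density or mass function on a Euclidean or countable space $\mathcal X$. Let $E_1,\dots,E_m$ be a measurable partition of $\mathcal X$, and write $J(x)=i$ when $x\in E_i$. At time $t$, SAMC makes one MH move for a member $f_{\theta_t}$ of the family

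$$f_\theta(x)\propto e^{-\theta_{J(x)}}\psi(x),\qquad \theta\in\mathbb R^m, \tag{1}$$

and then adjusts $\theta_t$. To estimate $E_fh=\int h(x)f(x)\,dx$ from the resulting samples, Liang (2009) proposed

$$\widehat E_nh=\frac{\sum_{t=1}^n w_t\,h(x_t)}{\sum_{t=1}^n w_t},\qquad w_t=e^{\theta_{tJ(x_t)}}. \tag{2}$$

His Theorem 2.1 states that a point drawn from $x_1,\dots,x_n$ with probabilities proportional to $w_1,\dots,w_n$ is asymptotically distributed as $f$. The argument first imports the convergence of $\theta_t$ from Liang et al. (2007). It then applies a strong law for nonhomogeneous Markov chains (Liu and Yang, 1996) to the labels $J(x_t)$. The labels need not form a Markov chain, however, as Section 3 shows.

Complete proofs are available for closely related algorithms (Atchadé and Liu, 2010; Fort et al., 2015, 2017). The closest result is that of Fort et al. (2017), for bounded $h$, a target density bounded above and below, and a proposal density bounded below. They establish stability and convergence of the weights, and then invoke the adaptive MCMC theory of Fort et al. (2011). Theorem 2.7 of the latter paper allows the integrand to depend on $\theta$, so it also offers a route that avoids convergence of the weights.

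General strong laws of this kind are proved by mixingales (Haario et al., 2001; Atchadé and Rosenthal, 2005), by resolvents (Atchadé and Fort, 2010), or by a martingale decomposition that requires solutions of the Poisson equation to be regular in $\theta$ (Andrieu and Moulines, 2006). Laitinen and Vihola (2024) give an accessible account of the last method for uniformly ergodic kernels. Under a drift condition, these methods also need an ergodicity theorem uniform in $\theta$ and moment estimates along the adaptive path.

In this paper, we prove Liang's theorem directly, under his assumptions. The weighted error $e^{\theta_{J(x)}}\{h(x)-E_fh\}$ has mean zero under $f_\theta$ for *every* $\theta$, so it is enough that $\theta_t$ moves slowly. We sum this error over blocks of fixed length and multiply the exponential of the sum by an affine function of the drift function. One inequality then controls both the fluctuations of the sum and the excursions of the sampler. We need no convergence theorem for $\theta_t$, no ergodicity theorem, no regularity of Poisson solutions and no separate moment estimate. The only limit theorem for processes that enters is the almost sure boundedness of nonnegative supermartingales.

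The whole proof is in Section 2.2. Section 2.3 is an addition. It shows, under the same assumptions, that (2) converges almost surely for every integrable $h$. Liang asserts this convergence by analogy with importance sampling, and we know of no earlier proof.

Several ingredients are borrowed. Lemma 2.1 uses the residual kernel of Nummelin (1984), as in Glynn and Meyn (1996), with a shifted drift function in the manner of Hairer and Mattingly (2011). Freezing the parameter over a block is the device of Haario et al. (2001) and Roberts and Rosenthal (2007). Exponential estimates based on drift conditions go back at least to Hajek (1982); see also Kontoyiannis and Meyn (2003). The simplification lies in combining these ideas in inequality (10) below.

## 2. Validity of SAMC for Monte Carlo integration

### 2.1. A short review of the algorithm

Let $q(x,dy)$ be the proposal kernel, and let $r(x,y)$ be the MH ratio for the target $f$. The MH kernel for $f_\theta$ is

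$$P_\theta g(x)=g(x)+\int a_\theta(x,y)\{g(y)-g(x)\}\,q(x,dy),\qquad a_\theta(x,y)=\min\{1,\,e^{\theta_{J(x)}-\theta_{J(y)}}r(x,y)\}. \tag{3}$$

It is reversible with respect to $f_\theta$. Fix a probability vector $\boldsymbol\pi$, a gain sequence $\{\gamma_t\}$ and a starting point $(x_0,\theta_0)$. Each iteration has two steps.

(i) *(Sampling)* Draw $x_{t+1}$ from $P_{\theta_t}(x_t,\cdot)$.

(ii) *(Updating)* With $\mathbf e_t$ the indicator vector of the subregion containing $x_t$, put

$$\theta_{t+1}=\theta_t+\gamma_{t+1}(\mathbf e_t-\boldsymbol\pi)+\sigma_{t+1}(1,\dots,1). \tag{4}$$

The scalar $\sigma_{t+1}$ is the shift used to truncate or normalize $\theta_{t+1}$. It rescales the weights but does not alter the kernel. Throughout, we adopt the following convention.

**(S)** All $\theta_t$ lie in a compact set $\Theta$, and $\sigma_t\to0$ almost surely.

Liang (2009) takes $\Theta$ compact and normalizes $\theta_t$ so that it converges, which implies (S). The second half of (S) can also be checked directly. It holds if there are only finitely many shifts, and $|\sigma_t|\le\gamma_t$ if $\sum_i\theta_{ti}$ or $\sum_ie^{\theta_{ti}}$ is held fixed.

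Liang's conditions $(A_1)$ and $(A_2)$ are recalled in the Appendix. With $W=V^\alpha\ge1$, condition $(A_2)$(i) says that each $P=P_\theta$, $\theta\in\Theta$, satisfies

$$P^lW\le\lambda W+bI_{\mathcal C},\qquad PW\le\zeta W,\qquad P^l(x,\cdot)\ge\delta\nu\quad(x\in\mathcal C), \tag{5}$$

where $\lambda<1$ and we may take $\zeta\ge1$. The set $\mathcal C$ is nonempty, since otherwise $\inf W\le\lambda\inf W$. Evaluating (5) at a point of $\mathcal C$ shows that $\nu(W)<\infty$, where $\mu(g)$ denotes $\int g\,d\mu$. Iteration gives

$$P^{il}W\le\lambda^iW+b/(1-\lambda),\qquad i\ge0. \tag{6}$$

We write $\mathcal F_t$ for the history up to time $t$ and $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. All functions are measurable.

### 2.2. Convergence of the weighted samples

We begin with two lemmas. The first concerns a single kernel.

**Lemma 2.1.** *Let $P$ be a Markov kernel satisfying (5), with an invariant probability $p$. There is a constant $c_1$, depending only on the data in (5), such that for every multiple $k$ of $l$ and every $g$ with $|g|\le W$,*

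$$\Big|\sum_{j<k}\{P^jg-p(g)\}\Big|\le c_1W.$$

**Proof.** Put $K=P^l$, $Q(x,\cdot)=K(x,\cdot)-\delta I_{\mathcal C}(x)\nu\ge0$ and $U=W+b/\delta$. Then

$$QU\le KW+\frac b\delta(1-\delta I_{\mathcal C})\le\lambda W+\frac b\delta\le\rho U,\qquad \rho=\frac{\lambda\delta+b}{\delta+b}<1.$$

Hence $N=\sum_{j\ge0}Q^j$ satisfies $NU\le U/(1-\rho)$. Invariance reads $p=pQ+\delta p(\mathcal C)\nu$. Iterating this identity and using $Q^j1\le\min(1,\rho^jU)\to0$, we get

$$p=\delta p(\mathcal C)\,\nu N. \tag{7}$$

In particular, $p(W)$ and $1/p(\mathcal C)$ are at most $\nu(U)/(1-\rho)$. At the cost of a constant factor we may therefore suppose $p(g)=0$.

Let $u=Ng$. By (7), $\nu(u)=0$, so $Ku=Qu=u-g$. Thus $\sum_{i<k/l}K^ig=u-K^{k/l}u$, which by (6) is bounded in absolute value by a constant multiple of $W$. Applying $\sum_{j<l}P^j$ and using $PW\le\zeta W$ finishes the proof. □

The second lemma says that $\theta_t$ may be frozen for a fixed number of steps.

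**Lemma 2.2.** *Assume (S) and $(A_2)$(i), and let $\gamma_t$ be non-increasing. For each $j\ge0$ there is a constant $\kappa_j$ such that, for every family $g_\theta$ with $|g_\theta|\le W$ and every $t$,*

$$\big|\mathbb E_t\,g_{\theta_t}(x_{t+j})-P_{\theta_t}^jg_{\theta_t}(x_t)\big|\le\kappa_j\gamma_tW(x_t).$$

**Proof.** Up to a common shift, the entries of $\theta_{t+j}-\theta_t$ are at most $j\gamma_t$ in absolute value. Hence

$$|a_{\theta_{t+j}}-a_{\theta_t}|\le\varepsilon\,a_{\theta_t},\qquad\varepsilon=e^{2j\gamma_t}-1. \tag{8}$$

Write $g=g_{\theta_t}$. By (3) and (8), $|P_{\theta_{t+j}}g-P_{\theta_t}g|\le\varepsilon(\zeta+1)W$. Since $\mathbb E_tW(x_{t+j})\le\zeta^jW(x_t)$, it follows that

$$\big|\mathbb E_t\,g(x_{t+j+1})-\mathbb E_t\,(P_{\theta_t}g)(x_{t+j})\big|\le\varepsilon(\zeta+1)\zeta^jW(x_t).$$

Here $\varepsilon=O(\gamma_t)$ for fixed $j$. The claim is trivial for $j=0$, and the claim for $j$, applied to the family $P_\theta g_\theta/\zeta$, now gives the claim for $j+1$. □

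**Proposition 2.1.** *Assume (S) and $(A_2)$(i), and let $\gamma_t\downarrow0$. For every bounded $h$, $\widehat E_nh\to E_fh$ almost surely.*

**Proof.** Let $g_\theta(x)=e^{\theta_{J(x)}}\{h(x)-E_fh\}$. By (1), $f_\theta(g_\theta)=0$ for all $\theta$. After rescaling $h$, we have $|g_\theta|\le1$ for $\theta\in\Theta$. The weights $w_t$ are bounded away from zero, so it suffices to show that $n^{-1}\sum_{t\le n}g_{\theta_t}(x_t)\to0$.

Fix a multiple $k\ge2$ of $l$ with $\lambda^{k/l}\le1/8$, and put

$$B_t=\sum_{j<k}g_{\theta_t}(x_{t+j}).$$

By Lemmas 2.1 and 2.2 and by (6), there is a deterministic $T=T(k)$ such that, for $t\ge T$,

$$\mathbb E_tB_t\le cW(x_t),\qquad \mathbb E_tW(x_{t+k})\le\tfrac14W(x_t)+c. \tag{9}$$

The constant $c=\max\{c_1+1,\,b/(1-\lambda)\}$ does not depend on $k$.

Set $s=k^{-2}$, $\varphi=1+2csW$ and $c'=1+4c^2$. Since $|sB_t|\le1/k\le1/2$, we have both $e^{sB_t}\le1+sB_t+s$ and $e^{sB_t}\le2$. Using the first bound on the constant term of $\varphi$ and the second on its other term, we obtain

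$$
\begin{aligned}
\mathbb E_t\big[e^{sB_t}\varphi(x_{t+k})\big]
&\le 1+csW(x_t)+s+4cs\big\{\tfrac14W(x_t)+c\big\}\\
&=\varphi(x_t)+c's\;\le\;e^{c's}\varphi(x_t).
\end{aligned}\tag{10}
$$

Therefore

$$\varphi(x_{T+vk})\exp\Big\{s\sum_{i<v}(B_{T+ik}-c')\Big\},\qquad v\ge0,$$

is a nonnegative supermartingale, and so is almost surely bounded. As $\varphi\ge1$, the sums $\sum_{i<v}(B_{T+ik}-c')$ are almost surely bounded above.

By (S) and (4), $\theta_{t+1}-\theta_t\to0$, so $B_t-\sum_{j<k}g_{\theta_{t+j}}(x_{t+j})\to0$ almost surely. Consequently

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^ng_{\theta_t}(x_t)\le\frac{c'}k\qquad\text{a.s.}$$

Let $k\to\infty$, and then apply the result to $-h$. □

Given the first $n$ iterations, let $Y_n$ be drawn from $x_1,\dots,x_n$ with probabilities proportional to $w_1,\dots,w_n$. Liang's theorem now follows.

**Theorem 2.1.** *Assume (S), $(A_1)$ and $(A_2)$, or merely (S), $(A_2)$(i) and $\gamma_t\downarrow0$. For every Borel set $\mathcal A$,*

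$$\mathbb P(Y_n\in\mathcal A\mid\mathcal F_n)\to\int_{\mathcal A}f(x)\,dx\quad\text{a.s.},\qquad\text{and}\qquad \mathbb P(Y_n\in\mathcal A)\to\int_{\mathcal A}f(x)\,dx.$$

**Proof.** The conditional probability equals $\widehat E_nI_{\mathcal A}$. Apply Proposition 2.1 and dominated convergence. □

### 2.3. Extension to integrable functions

For unbounded $h$, we must show that the large values of $h$ contribute little to (2). We do so by dominating a block of SAMC samples by a stationary reversible chain. The variance bound for that chain is a form of the link between geometric ergodicity and the spectral gap (Roberts and Rosenthal, 1997), obtained here by Schur's test. The truncation follows the usual pattern for the strong law (Etemadi, 1981). Below, $c$ denotes a constant depending only on $\Theta$ and the data in (5), which may change from line to line.

**Lemma 2.3.** *Under the assumptions of Lemma 2.2, there are constants $\varepsilon_0>0$ and $\rho_0<1$ with the following property. Let $L$ be a positive multiple of $l$ with $L^2\gamma_t\le\varepsilon_0$. Let $0\le g\le M$ with $M\ge1$, and put $S=\sum_{j=L}^{2L-1}g(x_{t+j})$. Then*

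$$\mathbb E_tS\le cL\,E_fg+\Delta,\qquad \mathbb E_tS^2\le cL\,E_f(g^2)+cL^2(E_fg)^2+\Delta,$$

*where $\Delta=c\rho_0^L(LM)^2W(x_t)$.*

**Proof.** Put $p=f_{\theta_t}$ and $\varepsilon=e^{4L\gamma_t}-1$. For small $\varepsilon_0$ we have $L\varepsilon\le8\varepsilon_0$. By (8), for $j\le2L$, passing from $\theta_t$ to $\theta_{t+j}$ multiplies each acceptance probability by at most $1+\varepsilon$ and raises the rejection probability by at most $\varepsilon$. Thus

$$P_{\theta_{t+j}}\le(1+\varepsilon)P_{\theta_t}+\varepsilon\,\mathrm{Id}=(1+2\varepsilon)R,$$

which defines an $\mathcal F_t$-measurable Markov kernel $R$, reversible with respect to $p$. Expanding $R^l$ gives

$$R^lW\le(\lambda+l\varepsilon\zeta^l)W+bI_{\mathcal C},\qquad R^l\ge(1-l\varepsilon)P_{\theta_t}^l.$$

Choose $\varepsilon_0$ so small that $(1+2\varepsilon)^{2L}\le2$ and that $R$ satisfies (5) with $(1+\lambda)/2$ and $\delta/2$ in place of $\lambda$ and $\delta$. By successive conditioning, the conditional law of $(x_{t+1},\dots,x_{t+2L})$ is then at most twice the law of the corresponding path of the $R$-chain started at $x_t$.

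We now use the notation of the proof of Lemma 2.1 for the kernel $R$ and its constants. With $v=L/l$, telescoping gives $K^v=Q^v+\sum_{j<v}K^{v-1-j}(K-Q)Q^j$. Since $(K-Q)(y,\cdot)\le\delta\nu$ for all $y$, (7) yields

$$R^L(x,\cdot)\le Q^v(x,\cdot)+\delta\nu N\le Q^v(x,\cdot)+cp,\qquad Q^v1\le c\rho^{L/l}W.$$

Take $\rho_0=\rho^{1/l}$. It follows that $\mathbb E_tS^i\le c\,\mathbb E\tilde S^i+\Delta$ for $i=1,2$, where $\tilde S$ is the sum of $g$ over $L$ consecutive states of the stationary $R$-chain, with $R$ held fixed. Clearly $\mathbb E\tilde S=Lp(g)$.

For the second moment, let $G(x,\cdot)=\sum_{j<L}\{R^j(x,\cdot)-p\}$. Lemma 2.1 says that $\int|G|(x,dy)W(y)\le cW(x)$. By reversibility, the signed measure $p(dx)G(x,dy)$ is symmetric, and hence so is its total variation $p(dx)|G|(x,dy)$. Integrating

$$2g(x)g(y)\le g(x)^2\frac{W(y)}{W(x)}+g(y)^2\frac{W(x)}{W(y)}$$

against the latter measure gives $p(g\,Gg)\le cp(g^2)$. Therefore

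$$\mathbb E\tilde S^2\le2L\sum_{j<L}p(g\,R^jg)\le cLp(g^2)+2L^2p(g)^2.$$

Finally, $p\le cf$ because $\Theta$ is compact. □

**Proposition 2.2.** *Assume (S), $(A_1)$ and $(A_2)$(i). For every finite $h\ge0$ with $E_fh<\infty$,*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nh(x_t)\le cE_fh\qquad\text{a.s.}$$

**Proof.** The second inequality in (9), for one fixed $k$, shows that $\sup_t\mathbb EW(x_t)<\infty$. Also $t\gamma_t^\eta\le\sum_j\gamma_j^\eta$, so $\gamma_t=O(t^{-1/\eta})$.

For large $i$, put $n=2^i$ and $L=li^2$. Let $t_v=n+1+(v-2)L$ for $1\le v\le\lceil n/L\rceil$. The blocks $[t_v+L,\,t_v+2L)$ cover $(n,2n]$ and have total length at most $2n$. Lemma 2.3 applies at each $t_v$ with $M=n$. Since $\rho_0^L$ decays faster than every power of $n$, its remainder terms add up to at most

$$\Delta_i=n^{-2}\sum_vW(x_{t_v}),\qquad\text{where}\quad\sum_i\mathbb E\Delta_i<\infty.$$

In particular, $\Delta_i\to0$ almost surely.

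First take $g=I(h>n)$. The probability that $h(x_t)>n$ for some $t\in(n,2n]$ is at most $cnE_fI(h>n)+\mathbb E\Delta_i$. This is summable in $i$, because $\sum_i2^iI(h>2^i)\le2h$. So almost surely, for all large $i$, we may replace $h$ by $\min(h,n)$ at these times.

Now take $g=\min(h,n)$. Let $S_v$ be its sum over the $v$th block, and put $D_v=S_v-\mathbb E_{t_v}S_v$. Lemma 2.3 gives

$$\sum_v\mathbb E_{t_v}S_v\le cnE_fh+\Delta_i. \tag{11}$$

Since $D_v$ is $\mathcal F_{t_v+2L}$-measurable, $D_v$ and $D_{v'}$ are orthogonal whenever $|v-v'|\ge2$. Hence

$$\mathbb E\Big(\frac1n\sum_vD_v\Big)^2\le\frac3{n^2}\sum_v\mathbb ES_v^2\le\frac cnE_f\{\min(h,n)^2\}+\frac{cL}n(E_fh)^2+\frac{3\,\mathbb E\Delta_i}{n^2}.$$

This is summable in $i$, because $\sum_i2^{-i}\min(h,2^i)^2\le4h$. Thus $n^{-1}\sum_vD_v\to0$ almost surely. Together with (11), this gives

$$\limsup_{i\to\infty}\,2^{-i}\sum_{2^i<t\le2^{i+1}}h(x_t)\le cE_fh\qquad\text{a.s.}$$

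Summing over the dyadic intervals proves the claim, with $c$ doubled. □

**Theorem 2.2.** *Assume (S), $(A_1)$ and $(A_2)$(i). For every real-valued $h$ with $E_f|h|<\infty$, $\widehat E_nh\to E_fh$ almost surely.*

**Proof.** Let $h_M=hI(|h|\le M)$. The weights are bounded above and away from zero, so Proposition 2.2 gives

$$\limsup_n|\widehat E_nh-\widehat E_nh_M|\le cE_f|h-h_M|\qquad\text{a.s.}$$

By Proposition 2.1, $\widehat E_nh_M\to E_fh_M$ almost surely. Let $M\to\infty$ through the integers. □

**Remark.** From (4) we have used only that the entries of $\theta_{t+1}-\theta_t$, apart from the shift, are at most $\gamma_{t+1}$ in absolute value. The results therefore remain true if updates that would leave $\Theta$ are discarded. They also apply to SAMC run without truncation or shifts, provided $(A_2)$(i) holds on every compact subset of $\mathbb R^m$. In that case the almost sure conclusions hold on the event $\{\sup_t|\theta_t|<\infty\}$. To see this, stop updating $\theta_t$ just before it would leave $[-B,B]^m$, apply the results to the modified process, and let $B\to\infty$. We do not prove that this event has probability one.

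## 3. An illustrative example

Let $\mathcal X=\{1,2,3\}$ and $\psi\equiv1$, with $E_1=\{1,2\}$, $E_2=\{3\}$ and $\boldsymbol\pi=(1/2,1/2)$. From $x$, propose $x-1$ or $x+1$ with equal probability, and stay at $x$ if the proposal lies outside $\mathcal X$. On any compact $\Theta$, (5) holds with $W\equiv1$, $\mathcal C=\mathcal X$, $l=2$ and $\nu$ the point mass at $1$. Start from $x_0=2$ and $\theta_0=0$.

First take $\gamma_t=1/(t+10)$, which satisfies $(A_1)$, and write $J_t=J(x_t)$. If $J_1=J_2=1$, then $x_1=1$, and $x_2$ equals $1$ or $2$ with equal probability. Only $E_1$ has been visited, so a proposal from $2$ to $3$ is accepted. If instead $J_1=2$ and $J_2=1$, then $x_2=2$. Therefore

$$\mathbb P(J_3=2\mid J_2=1,J_1=1)=\frac14,\qquad \mathbb P(J_3=2\mid J_2=1,J_1=2)\ge\frac12e^{-2(\gamma_1+\gamma_2)}>\frac13.$$

The labels are thus not a Markov chain, even a nonhomogeneous one, and a strong law for such chains cannot be applied to them. The proof in Section 2.2 uses no Markov property of the labels.

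Next take $\gamma_t=2^{-t}/100$, with no shifts. Then $|\theta_{t1}-\theta_{t2}|\le1/100$ for all $t$, whereas the value that SAMC is designed to learn is $\log2$. Proposition 2.1 still applies. The estimator (2) is therefore consistent even though the algorithm never learns the masses of the subregions.

## Appendix

The conditions of Liang (2009) are as follows.

$(A_1)$ The gains $\gamma_t$ are positive and non-increasing, with $\gamma_t\to0$, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t^\eta<\infty$ for some $\eta\in(1,2)$.

$(A_2)$ Each $P_\theta$ is irreducible and aperiodic. For some $V:\mathcal X\to[1,\infty)$ and $\alpha\ge2$, the following hold on every compact $\mathcal K\subset\Theta$.

(i) There are a set $\mathcal C$, an integer $l\ge1$, constants $\lambda\in(0,1)$ and $b,\zeta,\delta>0$, and a probability measure $\nu$ such that (5) holds with $W=V^\alpha$ and $P=P_\theta$ for all $\theta\in\mathcal K$.

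(ii) The map $\theta\mapsto P_\theta$ is Lipschitz on $\mathcal K$ for the operator norms induced by $\sup|g|/V$ and $\sup|g|/V^\alpha$.

Our proofs do not invoke irreducibility, aperiodicity, $(A_2)$(ii), $\alpha\ge2$ or $\sum_t\gamma_t=\infty$. The summability of $\gamma_t^\eta$ is used only in Section 2.3.
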